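\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\title{\bf Limits of Vaccination Design in Random Geometric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preciado and Jadbabaie tame an infection on a random geometric graph (RGG) by shrinking the connectivity radius until the spectral radius is small enough. We study how far this design can be improved by vaccinating nodes, when the radius vanishes, the mean degree diverges and the reproduction number $R$ is fixed. Random vaccination can spare a fraction at most $1/R$ of the nodes. The best design spares a fraction asymptotic to $2^d\Delta_d/R$ as $R\to\infty$, where $\Delta_d$ is the sphere packing density. Our main results go beyond this leading term. On the circle, we find the optimal fraction exactly for every $R\ge100$. In dimensions 2, 8 and 24, we find its second asymptotic term as $R\to\infty$. We also show that density profiles attaining this term split asymptotically into copies of one polytope, which in the plane is a regular hexagon.
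\end{abstract}

\section{Introduction}

In the mean-field model of Wang et al.\ \cite{Wang}, the fate of a small infection is decided by the largest adjacency eigenvalue of the contact network. Preciado and Jadbabaie \cite{PJ} applied this criterion to RGGs and proposed a rule for choosing the connectivity radius. No such rule can admit a reproduction number $R$ above one, because the largest eigenvalue is at least the average degree. A larger radius must be paid for, for example by vaccinating nodes.

Finding the best nodes to remove is NP-hard in general \cite{VM}, and approximation algorithms are given in \cite{Saha}. Delmas, Dronnier and Zitt \cite{DDZ1,DDZ2} studied optimal vaccination for kernel models. They showed that uniform vaccination can be suboptimal even at constant degree, solved several examples, and related the complete interruption of transmission to independent sets. Immunization strategies on geometric graphs are compared by simulation in \cite{BOK}. We know of no earlier determination of the optimum for RGGs.

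In this paper we prove lower bounds on the number of doses, together with matching constructions, for RGGs of vanishing radius and diverging degree. To leading order in large $R$, the problem is sphere packing (Theorem~\ref{pack}). That step is short, and is close to known results on proper and improper colourings of RGGs \cite{MM,KMS}. Our main contributions are the two finer results. In dimension one, for $R\ge100$, the least vaccinated fraction $q$ is given by
\begin{equation}\label{front}
R=\mathcal R(q):=\frac{2}{1-q}\Big[(1+q)\arcsin\frac{1-q}{1+q}+3q-2\sqrt q\Big]
\end{equation}
(Theorem~\ref{line}). In dimensions 2, 8 and 24 we identify the first correction to the packing law as $R\to\infty$, and the shape of the unvaccinated groups (Theorem~\ref{second}).

Section II sets up the model and its continuum limit. Section III solves the continuum problem in the cases above. Section IV returns to the choice of the radius.

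\section{Vaccination in Random Geometric Graphs}

We first describe the network and the stability criterion. We then replace the choice of nodes by the choice of a density.

\subsection{The Spreading Model}

Place $n$ independent uniform nodes on the unit torus $\mathbb T^d$, and join two of them when their distance is at most $r$. With $V_d$ the volume of the unit ball, the mean degree is asymptotic to $D=nV_dr^d$. Let $\beta$ and $\delta$ be the infection and recovery probabilities, and put $R=\beta D/\delta$.

Vaccinated nodes are deleted. If the set $S$ remains, with adjacency matrix $A_S$, the model in \cite{PJ,Wang} has Jacobian $(1-\delta)I+\beta A_S$ at the disease-free state. That state is exponentially stable exactly when
\[
\lambda_{\max}(A_S)<\delta/\beta .
\]
We then call $S$ \emph{tame}. Let $T_n$ be the largest size of a tame set.

\subsection{The Continuum Limit}

A \emph{profile} is a measurable function $\rho:\mathbb R^d\to[0,1]$ that is periodic under some lattice. We write $\bar\rho$ for its mean and $\rho(E)=\int_E\rho$. Let $\lambda_b(\rho)$ be the least constant such that
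\begin{equation}\label{form}
\iint_{|x-y|\le b}f(x)f(y)\rho(x)\rho(y)\,dx\,dy\le\lambda_b(\rho)\int f^2\rho
\end{equation}
for all $f\ge0$. Dilation gives $\lambda_b(\rho(\cdot/b))=b^d\lambda_1(\rho)$.

We may read \eqref{form} on $\mathbb R^d$ or on a period torus $T$, whose periods we always take to be long. The constant is the same. In one direction, cut off a periodic $f$. In the other, replace $f$ by $(\sum_z f(\cdot+z)^2)^{1/2}$, summed over periods $z$, and use Cauchy--Schwarz.

Put $v=V_d/R$, call $\rho$ \emph{admissible} if $\lambda_1(\rho)\le v$, and define
\[
s_d(R)=\sup\{\bar\rho:\rho\text{ admissible}\}.
\]
Taking $f$ to be an indicator shows that, for admissible $\rho$,
\begin{equation}\label{clique}
\rho(E)\le v\quad\text{whenever }\operatorname{diam}E\le1 .
\end{equation}

\begin{proposition}\label{limit}
Let $d$ and $R>0$ be fixed. If $r\to0$ and $D\to\infty$, then $T_n/n\to s_d(R)$ in probability.
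\end{proposition}

\begin{proof}
Rescale so that the radius is one. The nodes then have intensity $\iota=nr^d\to\infty$, and $\delta/\beta=\iota v$. Fix a small $\eta>0$ and divide the torus into congruent cubes of diameter between $\eta/2$ and $\eta$. Call a cube $B$ regular if its number of nodes is within $\eta\iota|B|$ of $\iota|B|$. By the Chebyshev, Cauchy--Schwarz and Markov inequalities, with high probability the irregular cubes hold an $o(1)$ fraction of the volume and of the nodes.

Given a tame $S$, put $\rho=|S\cap B|/((1+\eta)\iota|B|)$ on each regular cube and $\rho=0$ elsewhere. If two cubes contain points within distance $1-2\eta$, then every node of one is equal or adjacent to every node of the other. Replacing $f$ by its averages over cubes therefore gives
\[
\lambda_{1-2\eta}(\rho)\le\frac{\iota v+1}{(1+\eta)\iota}\le v
\]
for large $n$. A dilate of $(1-2\eta)^d\rho$ is admissible, so $|S|/n\le(1+\eta)(1-2\eta)^{-d}s_d(R)+o(1)$.

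Conversely, dilate an admissible profile by $1+2\eta$, multiply it by $(1-\eta)(1+2\eta)^{-d}$, and restrict it to a cube of side $1/r-2$ inside the torus. The result satisfies $\rho\le1-\eta$ and $\lambda_{1+2\eta}(\rho)\le(1-\eta)v$. Keep $\lfloor\iota\rho(B)\rfloor$ nodes in each regular cube $B$. If two nodes are adjacent, all points of their cubes are within distance $1+2\eta$. Hence the kept graph has spectral radius at most $\iota\lambda_{1+2\eta}(\rho)<\iota v$. It has $(\bar\rho-o(1))n$ nodes. Now let $\eta\to0$.
\end{proof}

\section{Spectral Analysis of Vaccinated Networks}

We start with the leading term, which is valid in every dimension, and then refine it.

\subsection{The Packing Bound}

Let $\sigma_d=2^d\Delta_d/V_d$ be the greatest number of points per unit volume with mutual distances at least one. We call such point sets packings. For a profile on $T$, let $m=\rho(T)$, and let $\deg x$ be the mass within distance one of $x$. The next lemma is the Caro--Wei argument \cite{AS} in continuous form.

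\begin{lemma}\label{cw}
For admissible $\rho$ there is a random set $X\subset\{\rho>0\}$, with mutual distances greater than one, such that $\mathbb E|X|\ge m/v$ and $\mathbb E\sum_{x\in X}\deg x=m$.
\end{lemma}

\begin{proof}
Assume $m>0$. Draw an infinite independent sequence with density $\rho/m$. Keep a point if no earlier point, kept or not, is within distance one. The kept points have intensity $\sum_{j\ge0}(1-\deg/m)^j\rho/m=\rho/\deg$. Cauchy--Schwarz and \eqref{form} give $\int\rho/\deg\ge m^2/\int\rho\deg\ge m/v$.
\end{proof}

\begin{theorem}\label{pack}
For all $d\ge1$ and $R>1$,
\[
\frac{2^d\Delta_d}{R}\,(1+2R^{-1/d})^{-d}\le s_d(R)\le\frac{2^d\Delta_d}{R}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{cw} and $|X|\le\sigma_d|T|$. For the lower bound, dilate a nearly optimal periodic packing by $1+2R^{-1/d}$, and put $\rho=1$ on the balls of radius $R^{-1/d}$ about its points. These balls have volume $v$ and are at least one apart, so $\rho$ is admissible.
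\end{proof}

\subsection{Optimal Vaccination of One-Dimensional RGGs}

Here $v=2/R$. We first record what the constant test function gives. We recall the underlying inequality, on close pairs in a two-coloured interval, from work of Antoniuk and Reiher. We claim no novelty for it and include a short proof.

\begin{proposition}\label{edges}
For every $R>1$ we have $1-s_1(R)\ge(R^2-1)/(R^2+2R-1)$.
\end{proposition}

\begin{proof}
Suppose first that $\rho$ is any profile bounded away from $0$ and $1$. Write $\rho_0=\rho(x)$, $\rho_1=\rho(x+1)$ and
\[
w=\int_x^{x+1}\rho,\qquad Z=\int_x^{x+1}(y-x-\tfrac12)\rho(y)\,dy,\qquad p=\frac12+\frac{Z}{w(1-w)}.
\]
Since $0\le\rho\le1$, we have $0\le p\le1$. From $w'=\rho_1-\rho_0$ and $Z'=(\rho_0+\rho_1)/2-w$ we get $p'=n_1-n_2$, where
\[
n_1=\frac{(1-p)\rho_1+p\rho_0}{w}\ge0,\qquad n_2=\frac{p(1-\rho_1)+(1-p)(1-\rho_0)}{1-w}\ge0.
\]
Let $\alpha=2R/(R^2+1)$ and $t=2/(R^2+1)$, so that $\alpha^2=2t-t^2$. Put
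\[
\Psi=2t(1-w)-(w-\alpha)^2=(w-t)^2-2w(w-\alpha).
\]
Differentiation gives
\[
(w-\alpha)(\rho_0+\rho_1)+t(2-\rho_0-\rho_1)+\big((p-\tfrac12)\Psi\big)'=(w-t)^2n_1+(w-\alpha)^2n_2 .
\]
Averaging yields $|T|^{-1}\int\rho\deg\ge2\alpha\bar\rho-2t(1-\bar\rho)$. By continuity this holds for all profiles. For admissible ones the left side is at most $2\bar\rho/R$, which rearranges to the claim.
\end{proof}

For the exact answer we need better test functions. For $0\le t<\pi/2$ define
\[
k(t)=\tan t+\sec t,\qquad a(t)=3+2t-2k(t),\qquad
f_t(u)=\begin{cases}k(t)\cos u-\sin u,&0\le u\le t,\\ 1,&u\ge t.\end{cases}
\]
Then $a'=1-k^2$, so $a$ is concave, $a(0)=1$ and $a(t)\le1-t^2$. The function $f_t$ decreases from $k(t)$ to $1$ on $[0,t]$, where it satisfies $f_t'(u)=-f_t(t-u)$. Hence
\begin{equation}\label{eig}
f_t(u)=1+\int_0^{t-u}f_t\quad(0\le u\le t),\qquad\int_0^tf_t=k(t)-1 .
\end{equation}
It follows that
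\begin{equation}\label{gain}
2\iint_{\substack{u,u'\ge0\\u+u'<t}}f_t(u)f_t(u')\,du\,du'-2\int_0^t(f_t-1)^2=2\int_0^t(f_t-1)=1-a(t).
\end{equation}

Given $q\in[4/9,1)$, set $t_*=\arcsin\frac{1-q}{1+q}$ and $\kappa=(1-q)/q$. Then $k(t_*)=q^{-1/2}\le3/2$, so $a(t_*)\ge2t_*$ and $a'(t_*)=-\kappa$. The equation $R=\mathcal R(q)$ reads
\begin{equation}\label{par}
1/v=t_*+a(t_*)/\kappa .
\end{equation}
The right side has derivative $a(t_*)a''(t_*)/\kappa^2<0$ in $t_*$. So $\mathcal R$ increases on $[4/9,1)$, from $2.0529\ldots$ to infinity.

\begin{theorem}\label{line}
Let $q\in[4/9,1)$ and $R=\mathcal R(q)$. Then $s_1(R)\ge1-q$. If $R\ge100$, then $s_1(R)=1-q$. In that case it is optimal to alternate unvaccinated intervals of length $va(t_*)$ with vaccinated intervals of length $1-vt_*$.
\end{theorem}

\begin{proof}
\emph{The construction.} On each unvaccinated interval, put $f=f_{t_*}(u)$ at distance $vu$ from the nearer endpoint. The interval has length less than one, and the integral of $f$ over it is $v[a(t_*)-2t_*+2(k(t_*)-1)]=v$. Points at depths $vu$ and $vu'$ on opposite sides of a gap are adjacent exactly when $u+u'\le t_*$. Nonconsecutive intervals do not interact. By \eqref{eig}, $f$ is a positive eigenfunction with eigenvalue $v$, so the profile is admissible by Schur's test. By \eqref{par}, the ratio of the two lengths is $\kappa$, so $\bar\rho=1-q$.

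\emph{Normalization.} Now let $v\le1/50$ and let $\rho$ be admissible. Define $d\mu=\rho\,dx/v$ and $d\nu=(1-\rho)\,dx$. Every unit interval has $\mu$-mass at most one, by \eqref{clique}. By \eqref{par} and concavity,
\begin{equation}\label{tangent}
c:=\kappa/v=\max_t\,[a(t)+\kappa t]\ge1,\qquad\kappa=\frac{va(t_*)}{1-vt_*}\le\frac1{49}.
\end{equation}
The bound $\bar\rho\le1-q$ is equivalent to $\mu(T)\le c\,\nu(T)$, which we now prove.

\emph{Anchors.} Call $y$ an anchor if $[y-\frac16,y]$ and $[y,y+\frac16]$ both have $\mu$-mass at least $\frac13$. An interval $W$ that has mass $w\le1$ and contains no anchor satisfies
\begin{equation}\label{spread}
\iint_{W^2}|y-y'|\,d\mu\,d\mu\ge\tfrac29\big(w-\tfrac23\big).
\end{equation}
To see this, assume $b=w-\frac23>0$, and let $Y(u)$ have mass $u$ of $W$ to its left. For $0\le u\le b$ we have $Y(u+\frac23)-Y(u)>\frac16$, since otherwise $Y(u+\frac13)$ is an anchor. Let $O$ consist of the leftmost and the rightmost mass $b$ of $W$. The triangle inequality gives $\int_O|y-y'|\,d\mu(y')\ge b/6$ for every $y$. So the double integral is at least $\frac b6[2b+2(w-2b)]=\frac29b$.

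We shall combine \eqref{spread} with two facts. First, $(1-w)^2\ge\frac29(1-w)-\frac1{81}$. Second, two points at distance $z\le1$ lie together in $[x,x+1]$ for a set of $x$ of measure $1-z$, and $(1-z)(1+z)\le1$.

Suppose there are no anchors. Put $w(x)=\mu[x,x+1]$ and take $f=1$ in \eqref{form}. Then
\[
\mu(T)\le2\mu(T)-\iint_{|y-y'|\le1}d\mu\,d\mu\le\int_T\big[1-(1-w)^2-\tfrac29(w-\tfrac23)\big]\le\big(1-\tfrac5{81}\big)|T| .
\]
This is at most $(1-v)|T|\le\nu(T)$, as required.

\emph{Reduction to one junction.} Otherwise, work on the real line. Let $y_0$ be an anchor, and let $y_{i+1}$ be the first anchor in $[y_i+1,\infty)$. Put $I_i=[y_i-\frac12,y_i+\frac12]$, and let $J_i$ be the interval between $I_i$ and $I_{i+1}$. Our test function vanishes outside $[y_0-\frac12,y_N+\frac12]$. Inside, it equals one except where specified in Case 1 below. It always equals one on the $J_i$. Define
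\[
B_i=\iint f(y)f(y')\,d\mu\,d\mu-2\mu(J_i)-\int_{y_i}^{y_{i+1}}(f-1)^2d\mu .
\]
The double integral is over ordered pairs in $I_i\cup J_i\cup I_{i+1}$ that are within distance one and do not lie in a single $I_j$. These sets of pairs are disjoint for different $i$.

Insert $f^2=2f-1+(f-1)^2$ into \eqref{form}, and use $2F-F^2\le1$ for each $F=\int_{I_i}f\,d\mu$. This gives $\mu[y_0,y_N]\le N+1-\sum_{i<N}B_i$. Since we may let $N\to\infty$, it suffices to show that
\begin{equation}\label{junction}
B_i+c\,\nu[y_i,y_{i+1}]\ge1 .
\end{equation}
Translate this junction to $[0,\ell]$, drop the index, and put $\eta=\mu(J)$. For $y\in J$, let $e(y)$ be the mass of $I_i\cup I_{i+1}$ within distance one of $y$. Each of the two anchors contributes at least $\frac13$ to $e(y)$ if it is within distance one of $y$, and at least $\frac23$ if it is within distance $\frac56$.

\emph{Case 1: $\ell\le\frac43$.} Here $e\ge\frac43$ on $J$. Let $w$ be the least mass of a unit interval in $[0,\ell]$. Every such interval contains $J$, so $\eta\le w\le1$. Also $\nu[0,\ell]\ge1-vw$. Put $t=\min(w-\eta,\frac13)$.

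For $y\in[0,\frac12]$ set $u=\mu[y,\frac12]$ and $f(y)=f_t(u)$. For $y'\in[\ell-\frac12,\ell]$ set $u'=\mu[\ell-\frac12,y']$ and $f(y')=f_t(u')$. Both half-intervals have mass at least $t$. If $u+u'<t$, then $\mu[y,y']<w$, so $y'-y<1$. Thus \eqref{gain} gives $B\ge1-a(t)+\frac23\eta$, and
\[
B+c\,\nu[0,\ell]\ge1+c-a(t)-\kappa w+\tfrac23\eta .
\]
If $t=w-\eta$, this is at least one by \eqref{tangent}. If $t=\frac13$, it is at least one because $c-a(t)\ge\frac19>\kappa$.

In the remaining cases $f=1$ on the junction. Since $c\ge1$ and $\nu[0,\ell]\ge\ell-\lceil\ell\rceil/50$, we need only show that
\begin{equation}\label{slack}
B+\ell-1\ge\lceil\ell\rceil/50 .
\end{equation}

\emph{Case 2: $\frac43<\ell\le2$.} We have $e\ge e_0$ on $J$, with $e_0=\frac23$ if $\ell\le\frac53$ and $e_0=\frac13$ otherwise. As $J$ has length at most one,
\[
B\ge\eta^2-2\eta(1-e_0)\ge-(1-e_0)^2 .
\]
In both subcases $B+\ell-1\ge\frac29$, which implies \eqref{slack}.

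\emph{Case 3: $\ell>2$.} The interval $J^\circ=[1,\ell-1]$ contains no anchor. Put $E=J\setminus J^\circ$. For $0\le x\le\ell-1$, let $w(x)$ and $w^\circ(x)$ be the masses of $J$ and $J^\circ$ in $[x,x+1]$. A point $y\in E$ at distance $z(y)\in[\frac12,1]$ from $\{0,\ell\}$ is counted for a set of $x$ of measure $z(y)$. It satisfies $e(y)\ge1-z(y)+\frac16$. Therefore
\[
2\int_Ee\,d\mu-2\eta\ge\tfrac13\mu(E)-2\int_0^{\ell-1}w .
\]
Count the pairs in $J$ through the windows $[x,x+1]$, and apply \eqref{spread} to $J^\circ\cap[x,x+1]$. We obtain
\begin{align*}
B+\ell-1&\ge\int_0^{\ell-1}\big[(1-w)^2+\tfrac29(w^\circ-\tfrac23)\big]+\tfrac13\mu(E)\\
&\ge\tfrac5{81}(\ell-1)-\tfrac29\int_0^{\ell-1}(w-w^\circ)+\tfrac13\mu(E)\ \ge\ \tfrac5{81}(\ell-1).
\end{align*}
Finally $\lceil\ell\rceil\le3(\ell-1)$ and $\frac5{81}>\frac3{50}$. This proves \eqref{slack}, and hence \eqref{junction}.
\end{proof}

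The vaccinated gaps are shorter than the connectivity radius, so this optimal profile leaves neighbouring groups in contact. Isolating intervals of length $v$ would give the ratio $v<\kappa$, which is strictly worse.

For $R<100$ we have not proved that the construction is optimal. The following table evaluates the formulas above and shows that little room remains. Its last three columns are vaccinated fractions.
\[
\begin{array}{|c|ccc|}\hline
R&\text{Lower bound (Proposition \ref{edges})}&\text{Construction}&1-1/R\\\hline
2.053&0.43912&0.44444&0.5129\\
3.275&0.59760&0.60000&0.6947\\
6.150&0.74962&0.75000&0.8374\\
18.054&0.89999&0.90000&0.9446\\\hline
\end{array}
\]

\subsection{Optimal Vaccination in Dimensions 2, 8 and 24}

Let $\mathcal L$ be the hexagonal, $E_8$ or Leech lattice, scaled to minimum distance one. Let $U$ be its set of $\tau=6$, $240$ or $196560$ unit vectors, and define
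\[
Q=\{z:\langle z,u\rangle\le\tfrac12\text{ for all }u\in U\},\qquad\varepsilon=(v/|Q|)^{1/d}.
\]
The symmetries of $\mathcal L$ act transitively on $U$, so each facet of $Q$ has area $2d|Q|/\tau$. We use four published results.
\begin{enumerate}
\item[(F1)] Every Voronoi cell of a planar packing has area at least $\sqrt3/2$, with equality only for the regular hexagon \cite{FT}.
\item[(F2)] For $d=8,24$, the lattice $\mathcal L$ has density $\sigma_d$. There is a radial Schwartz function $h$ with $h(0)=1$, $\hat h(0)=1/\sigma_d$, $\hat h\ge0$, and $h(x)\le0$ for $|x|\ge1$ \cite{CE,Via,CKMRV}.
\item[(F3)] A set of unit vectors with pairwise inner products at most $\frac12$ has at most $\tau$ elements. Equality holds only for orthogonal images of $U$. For $d=8,24$ this is due to Levenshtein, Odlyzko--Sloane and Bannai--Sloane \cite[Chs.~13--14]{CS}.
\item[(F4)] Let a convex polytope $Q'$ have outer unit normals $u$ and facet areas $A_u$. Every convex body $P$ satisfies Minkowski's inequality
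\[
\frac1d\sum_uA_u\max_{z\in P}\langle z,u\rangle\ge|Q'|^{1-1/d}|P|^{1/d},
\]
with equality only if $P$ is homothetic to $Q'$ \cite{Sch}.
\end{enumerate}

Stability and uniqueness of the optimal packings in dimensions 8 and 24 are studied in \cite{BRR,CCV}. We need the following version, with its sharp constant.

\begin{lemma}\label{stable}
Let $d\in\{2,8,24\}$. Consider a sequence of packings of $N$ points in tori, with densities $(1-\zeta)\sigma_d$ and $\zeta\to0$. Call two points neighbours if they are within distance $1+\eta_0$, where $\eta_0\to0$ sufficiently slowly. There is a set of $(1-o(1))N$ good points with these properties. Each good $x$ has exactly $\tau$ neighbours $y=x+(1+g_{xy})u_{xy}$. The unit vectors $u_{xy}$ are uniformly within $o(1)$ of an orthogonal image of $U$. Moreover,
\begin{equation}\label{strain}
\frac d\tau\sum_{x\ \mathrm{good}}\sum_yg_{xy}\le(1+o(1))\zeta N .
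\end{equation}
\end{lemma}

\begin{proof}
Let $d=2$. The areas of the cells exceed $\sqrt3/2$ by a total of $\frac{\sqrt3}2N\zeta/(1-\zeta)$. Call $x$ good if its own excess is at most $\sqrt\zeta$. By (F1) all but $o(N)$ points are good. By compactness, their cells are nearly regular hexagons determined by six neighbours. Moving the sides inward to distance $\frac12$ leaves a hexagon circumscribed about a disc of radius $\frac12$, whose area is at least $\sqrt3/2$. The area removed is $(1+o(1))\sum_yg_{xy}/(2\sqrt3)$. Summing gives \eqref{strain}.

Let $d=8$ or $24$. Lift the packing to $\mathbb R^d$. Let $\gamma$ put mass $1/N$ at each difference $y-x$, with $x$ in one period and $y$ arbitrary. By Poisson summation, $\hat\gamma$ is a positive measure with mass $(1-\zeta)\sigma_d$ at the origin. So (F2) gives
\begin{equation}\label{lp}
1-\int_{x\ne0}|h|\,d\gamma=\int\hat h\,d\hat\gamma\ge1-\zeta .
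\end{equation}
The measures $\gamma$ have uniformly bounded mass on unit balls. Thus every subsequence has a further subsequence converging as tempered distributions, to some $\gamma_*$. By \eqref{lp}, $\hat\gamma_*$ has mass $\sigma_d$ at the origin and is otherwise carried by the zeros of $\hat h$. Likewise $\gamma_*$ is carried by the origin and the zeros of $h$ in $|x|\ge1$.

The sign conditions force $\nabla\hat h=0$ at the zeros of $\hat h$, and $\nabla h=0$ at the zeros of $h$ in $|x|>1$. Test $\gamma_*$ against $x\cdot\nabla h$, whose transform is $-d\hat h-\xi\cdot\nabla\hat h$. Writing $h'$ for the radial derivative, we get
\[
h'(1)\,\gamma_*(\{|x|=1\})=-d .
\]
Applied to $\mathcal L$ itself, this argument gives $h(1)=0$ and $h'(1)=-d/\tau$. So every limit has mass $\tau$ on the unit sphere, and the mean number of neighbours is at least $\tau-o(1)$. By (F3) and compactness, no point has more than $\tau$ neighbours, and those with exactly $\tau$ have the stated geometry. Call these good. For them $|h(y-x)|=(1+o(1))(d/\tau)g_{xy}$, so \eqref{lp} gives \eqref{strain}.
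\end{proof}

\begin{theorem}\label{second}
Let $d\in\{2,8,24\}$. As $R\to\infty$,
\[
s_d(R)=\frac{2^d\Delta_d}{R}\big(1-d\varepsilon+o(\varepsilon)\big).
\]
If a sequence of admissible profiles has means of this form, then $\int_T|\rho-\mathbf 1_E|=o(\rho(T))$, where $E$ is a disjoint union of congruent copies of $\varepsilon Q$.
\end{theorem}

In the plane this reads $s_2(R)=x-2x^{3/2}+o(x^{3/2})$, with $x=2\pi/(\sqrt3R)$.

\begin{proof}
\emph{The construction.} Take the indicator of $(1+\varepsilon)\mathcal L+\varepsilon Q$, in the spirit of Croft's sets avoiding unit distance \cite{Croft}. Each piece has volume $v$. Pieces whose lattice points differ by $u\in U$ are separated by a slab of width one. All other pairs are more than one apart when $\varepsilon$ is small. The profile is admissible, with mean $\sigma_dv(1+\varepsilon)^{-d}$.

\emph{Extracting a packing.} Put $N_0=\sigma_d|T|$. Let admissible profiles have mass $m=(1-\theta)vN_0$, with $R\to\infty$. We must show that $\theta\ge(d-o(1))\varepsilon$, so we may assume $\theta\le2d\varepsilon$. By Lemma~\ref{cw}, some realization $X$, of size $N=(1-\zeta)N_0$, satisfies
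\[
vN-\sqrt\varepsilon\sum_{x\in X}\deg x\ge(1-\sqrt\varepsilon)m .
\]
Let $j(z)$ count the points of $X$ within distance one of $z$. Put $m_0=\rho(\{j=0\})$ and $m_2=\int(j-1)_+\rho$, so that $\sum_X\deg x=m-m_0+m_2$. Applying Lemma~\ref{cw} on $\{j=0\}$ extends $X$ by at least $m_0/v$ points. Hence $m_0\le\zeta vN_0$, and the last display yields
\[
(1-\sqrt\varepsilon)\zeta+\sqrt\varepsilon\,\frac{m_2}{vN_0}\le\theta .
\]
Consequently
\begin{equation}\label{zeta}
\zeta\le(1+o(1))\theta,\qquad m_0+m_2=o(vN).
\end{equation}

\emph{Finding the groups.} Apply Lemma~\ref{stable} to $X$. Let $C_x=\{z:|z-x|\le1,\ j(z)=1\}$, and put $g_x=\max_yg_{xy}$ for good $x$. By (F3), every unit vector has inner product greater than $\frac12$ with some member of $U$. By compactness there is $c_0>0$ with the following property: if $x$ is good and $|z-x|=b\le1$, some neighbour $y$ has $\langle z-x,u_{xy}\rangle\ge(\frac12+c_0)b$. Then $|z-y|^2\le1+3g_x-2c_0b$. So $C_x$ lies within distance $O(g_x)$ of $x$.

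By \eqref{clique}, $\rho(C_x)\le v$ for good $x$, and $\rho(C_x)=O(v)$ for all $x$. By \eqref{zeta} these masses sum to $(1-o(1))vN$. Thus all but $o(N)$ of them equal $(1-o(1))v$. Ordered pairs within a single good $C_x$ therefore have total weight $(1-o(1))v^2N$ under $\rho\otimes\rho$. All pairs within distance one have weight at most $vm=(1+o(1))v^2N$. So the adjacent pairs joining different groups have weight $o(v^2N)$.

Let $\eta\to0$ slowly. Call a good $x$ \emph{typical} if $g_x\le\varepsilon^{2/3}$, if $\rho(C_x)\ge(1-\eta)v$, and if the adjacent pairs joining $C_x$ to other groups have weight less than $\eta^2v^2$. The sum of the $g_x$ is $O(\varepsilon N)$ by \eqref{strain}. Hence all but $o(N)$ points are typical and have only typical neighbours.

\emph{The room each group needs.} For typical $x$ and a neighbour $y$, let $a_{xy}$ be the least nonnegative number for which the cap
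\[
\{z\in C_x:\langle z-x,u_{xy}\rangle>a_{xy}\}
\]
has mass at most $\eta v$. If $a_{xy}>0$, its mass is exactly $\eta v$. When $y$ is also typical, we claim that
\begin{equation}\label{caps}
g_{xy}\ge a_{xy}+a_{yx}-O(\varepsilon^{4/3}).
\end{equation}
If both heights are positive, typicality provides points $z$ and $z'$ in the two facing caps with $|z-z'|>1$. If a height is zero, use the corresponding centre $x$ or $y$ instead; the definition of the groups again gives $|z-z'|>1$. The component of $z'-z$ along $u_{xy}$ is $1+o(1)$ and is at most $1+g_{xy}-a_{xy}-a_{yx}$. The orthogonal component is $O(\varepsilon^{2/3})$. This proves \eqref{caps}.

Define $P_x=\{z:\langle z,u_{xy}\rangle\le a_{xy}\text{ for all neighbours }y\}$. Since $\rho\le1$,
\[
|P_x|\ge\rho(x+P_x)\ge\big(1-(\tau+1)\eta\big)v .
\]
Apply (F4) with $Q'=\{z:\langle z,u_{xy}\rangle\le\frac12\text{ for all neighbours }y\}$. Its volume and facet areas converge to those of $Q$. As the $a_{xy}$ are nonnegative, we obtain
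\begin{equation}\label{mink}
\frac2\tau\sum_ya_{xy}\ge(1-o(1))\varepsilon .
\end{equation}
Sum \eqref{caps} over ordered pairs of typical neighbours and use \eqref{mink}. This gives $\sum g_{xy}\ge(1-o(1))\tau\varepsilon N$. By \eqref{strain} and \eqref{zeta}, $\theta\ge(d-o(1))\varepsilon$.

\emph{The shape.} If $\theta=(d+o(1))\varepsilon$, the same sum shows that \eqref{mink} is an asymptotic equality for all but $o(N)$ points. For those points the polytopes $P_x/\varepsilon$ are uniformly bounded. Each of their limits has volume $|Q|$ and gives equality in (F4), so it is congruent to $Q$. Hence $x+P_x$ differs by volume $o(v)$ from a copy of $\varepsilon Q$, and that copy carries mass $(1-o(1))v$. The copies are disjoint, and together they carry $(1-o(1))m$.
\end{proof}

\section{Connectivity Radius Design}

The rule proposed in \cite{PJ} is $r<(\delta/(\beta c_dn))^{1/d}$, and it rests on the estimate $\lambda_{\max}<c_dnr^d$. Comparison with the average degree shows that such an estimate requires $c_d\ge V_d$. In particular, the fitted value $c_1=1.9192$ must be raised to at least $2$. For the same reason, leaving a randomly chosen fraction $s$ of the nodes unvaccinated requires $R\le1/s$.

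For an optimal choice of nodes, fix $s\in(0,1)$ and define
\[
R_d(s)=\sup\{R:s_d(R)\ge s\},\qquad r_*=\Big(\frac{R_d(s)\,\delta}{\beta V_d\,n}\Big)^{1/d}.
\]
In the regime of Proposition~\ref{limit}, this radius is sharp. If $r/r_*$ is a constant below one, then with high probability there is a tame set of at least $(s-o(1))n$ nodes. If it is a constant above one, then with high probability no set of $sn$ nodes is tame.

By Theorem~\ref{pack}, $r_*$ exceeds the radius corresponding to $R=1/s$ by a factor of at most $2\Delta_d^{1/d}$, and this factor is approached as $s\to0$. It equals $2$ on the circle, about $1.905$ in the plane, and about $1.809$ in three dimensions, by Hales's theorem \cite{Hales}. By Theorem~\ref{line}, $R_1(1-q)$ is given exactly by \eqref{front} for those $q\ge4/9$ with $\mathcal R(q)\ge100$.

\section{Conclusions}

We have bounded what vaccination can add to the spectral design of an RGG with vanishing radius and diverging degree. As $R\to\infty$ the gain is the sphere packing constant $2^d\Delta_d$. In dimensions 2, 8 and 24 we found the next term and the asymptotic shape of the unvaccinated groups. In dimension one we found the exact optimum for $R\ge100$. We expect \eqref{front} to remain exact for all $q\ge4/9$, but have not proved this. The second term in dimension three also remains open.

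\end{document}
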